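# When do the eigenvalues of a sample covariance matrix detect ferromagnetic dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a $p\times n$ matrix whose entries are the spins of an Ising ferromagnet with arbitrary pair couplings and no external field, and let $\rho$ be the largest correlation between two distinct entries. We show that the joint law of the eigenvalues of $XX^T$ is within total variation distance $C\rho\sqrt{np}$ of the corresponding law for independent signs, where $C$ is an absolute constant. Hence, if $\rho=o((np)^{-1/2})$, every distributional limit theorem for the spectrum in the independent case remains valid. The scale $(np)^{-1/2}$ is optimal, and it is the correlation scale of the critical Curie–Weiss model. For Curie–Weiss entries and $\min(p,n)\to\infty$ we determine the asymptotics of the distance. It is asymptotic to an explicit multiple of $1/(np)$ for fixed $\beta\in(0,1)$ and tends to $1$ for fixed $\beta>1$. At $\beta=1$ it converges to a constant in $(0,1)$ which does not depend on the aspect ratio.

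*Keywords:* Curie–Weiss, Ising model, sample covariance matrix, dependent entries, total variation, universality.

## 1. Introduction and Preliminaries

Many procedures of multivariate statistics use a $p\times n$ data matrix $X$ only through the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of the sample covariance matrix
$$V_n=\frac1n XX^T .$$
Their calibration usually rests on limit theorems for independent entries. When the entries are dependent, these theorems are commonly re-established one at a time: first the limiting spectral distribution, then the position of the extreme eigenvalues, then the fluctuations.

In this paper we ask whether *any* function of the eigenvalues can tell that the entries are dependent. For ferromagnetic spins we give a sufficient condition for a negative answer. It involves only pair correlations, and the Curie–Weiss model at its critical temperature shows that it is optimal.

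### 1.1. Background

For i.i.d. standardized entries, the empirical spectral distribution of $V_n$ converges to the Marčenko–Pastur law if $p/n\to y>0$ [22]. If $p/n\to0$ and the fourth moment is finite, that of $\sqrt{n/p}\,(V_n-I)$ converges to the semicircle law [3].

Fleermann and Heiny [16] filled $X$ with $np$ Curie–Weiss spins at inverse temperature $\beta$. They obtained the same two limits for $\beta\le1$, and rescaled versions for $\beta>1$. In their model the correlation of two entries has order $(np)^{-1}$ for $\beta<1$ and order $(np)^{-1/2}$ for $\beta=1$. The limiting spectral distribution does not separate these two cases. Global and local semicircle laws for symmetric Curie–Weiss matrices are proved in [20] and [18].

Uniformly small correlations without further structure have been studied mostly for Gaussian entries. For $p/n\to y>0$, Fleermann and Heiny [17] proved the Marčenko–Pastur law under correlations of size $n^{-1+o(1)}$, and convergence of $\lambda_1$ to the edge under correlations $O(n^{-1-\varepsilon})$. They also gave an equicorrelated example with correlations $1/n$ in which $\lambda_1$ has a random limit. Banerjee, Mukherjee and Pal [6] proved convergence to the edge for symmetric Gaussian matrices, and suggested Tracy–Widom fluctuations on the basis of simulations. The universality theorems in [2, 14] allow non-Gaussian entries, but assume that cumulants of all orders decay outside suitable neighbourhoods of each entry. All these results concern particular spectral statistics.

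Comparisons of the whole spectrum in total variation are familiar from spiked models. There one averages the likelihood over a symmetry group and studies the resulting likelihood ratio [23, 24]. Below the threshold for outliers, its logarithm has Gaussian limits which can be described by signed cycles; see [5, 11, 12] for rectangular matrices. We take the idea of averaging from this literature. A general ferromagnet, however, is not a finite-rank perturbation of an i.i.d. matrix, and its interaction matrix need not be positive semidefinite.

### 1.2. Our model

Put $N=np\geq 2$ and $\mathcal E=[p]\times[n]$. We identify $p\times n$ matrices with vectors in $\mathbb R^{\mathcal E}$. For $t\in[-1,1]$, let $P_t$ be the law of a matrix of i.i.d. signs with mean $t$. In particular, $P_0$ is the uniform distribution on $\{\pm1\}^{\mathcal E}$.

**Definition 1.** Let $J=(J_{ef})_{e,f\in\mathcal E}$ be symmetric, with nonnegative entries and zero diagonal. The *ferromagnet* with couplings $J$ is the probability measure
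$$\mu(x)\propto\exp\big(\tfrac12x^TJx\big),\qquad x\in\{\pm1\}^{\mathcal E}.$$
Its *maximal pair correlation* is $\rho(\mu)=\max_{e\ne f}\mathbb E_\mu[X_eX_f]$. The choice $J_{ef}=\beta/N$ for all $e\ne f$ gives the Curie–Weiss$(\beta,N)$ distribution.

By Griffiths' inequalities, the correlations $\mathbb E_\mu[X_eX_f]$ are nonnegative and nondecreasing in every coupling; see [19].

Let $\lambda(x)$ be the ordered vector of eigenvalues of $n^{-1}xx^T$. We study
$$d(\mu)=d_{TV}\big(\mu\circ\lambda^{-1},\,P_0\circ\lambda^{-1}\big),\tag{1}$$
where $d_{TV}(P,P')=\sup_{\mathcal A}|P(\mathcal A)-P'(\mathcal A)|$. Thus $1-d(\mu)$ is the smallest possible sum of the two error probabilities of a test of $P_0$ against $\mu$ that uses only the eigenvalues.

Let $u\in\{\pm1\}^p$ and $v\in\{\pm1\}^n$ be independent and uniform. Put $w_{(i,j)}=u_iv_j$, and let $W=\operatorname{diag}(w)$ act on $\mathbb R^{\mathcal E}$. So $W$ changes the signs of rows and columns at random. If $X$ has law $P$ and is independent of $W$, we write $\bar P$ for the law of $WX$. Since $\lambda(Wx)=\lambda(x)$,
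$$d(\mu)\le d_{TV}(\bar\mu,P_0).\tag{2}$$

*Objective and structure of this paper.* We bound $d(\mu)$ for all ferromagnets and find its asymptotics for Curie–Weiss entries. Section 2 states the two theorems, and Sections 3 and 4 prove them.

*Notation.* We write $[n]=\{1,\dots,n\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbf 1$ is the vector of ones. The standard Gaussian measure on $\mathbb R^{\mathcal E}$ is $\gamma$. Expectations under $P_t$, under $\gamma$ and over $w$ are denoted by $\mathbb E_t$, $\mathbb E_\gamma$ and $\mathbb E_w$. The letter $C$ stands for an absolute constant whose value may vary.

## 2. Main results

Our first result is non-asymptotic and makes no assumption on the geometry of the couplings.

**Theorem 2.** *There is an absolute constant $C$ such that for all $p,n$ and every ferromagnet $\mu$ as in Definition 1,*
$$d(\mu)\le d_{TV}(\bar\mu,P_0)\le C\sqrt{np}\;\rho(\mu).$$

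The second inequality covers every statistic that is invariant under sign changes of rows and columns. Besides the eigenvalues, this includes the moduli of the entries of $V_n$ and of its spectral projections.

**Corollary 3.** *Consider ferromagnets with $\sqrt{np}\,\rho(\mu)\to0$. A sequence of functions of the eigenvalues converges in distribution under $\mu$ if and only if it does under $P_0$, and the limits agree. In particular, the following hold under $\mu$ as $p\to\infty$.*

*(i) If $p/n\to y\in(0,1)$, then*
$$\frac{n\lambda_1-(\sqrt n+\sqrt p)^2}{(\sqrt n+\sqrt p)(n^{-1/2}+p^{-1/2})^{1/3}}$$
*converges in distribution to the real Tracy–Widom law.*

*(ii) If $p=n$, then $\mu(n^2\lambda_n\le s)\to1-e^{-s/2-\sqrt s}$ for all $s\ge0$.*

*(iii) If $p/n\to0$, then $\sqrt{n/p}\,(\lambda_1-1)\to2$ in probability.*

Indeed, $d(\mu)\to0$ by Theorem 2, and under $P_0$ the three statements are proved in [15], [25] and [10], respectively.

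**Example 4.** Suppose that the row sums of $J$ are at most $\beta<1$ and its entries are at most $\tau$. Then $(J^k)_{ef}\le\beta^{k-1}\tau$, and inequality (11) below gives
$$d(\mu)\le C\sqrt{np}\;\tau/(1-\beta).$$
For fixed $\beta<1$, Corollary 3 therefore has the same conclusions for the Ising model with coupling $\beta/k$ on any $k$-regular graph on $\mathcal E$ with $k/\sqrt{np}\to\infty$.

The matrix itself may be easy to distinguish from an i.i.d. matrix. For instance, let the rows be independent Curie–Weiss$(\beta,n)$ vectors with fixed $\beta\in(0,1)$, and let $p\to\infty$ and $p/n\to0$. Then $d(\mu)=O(\sqrt{p/n})$. By Lemma 8 below and Chebyshev's inequality, $N^{-1}\sum_i(\sum_jX_{ij})^2$ tends in probability to $1/(1-\beta)$ under $\mu$, whereas it tends to $1$ under $P_0$. Hence $d_{TV}(\mu,P_0)\to1$.

To describe the critical Curie–Weiss model, let $f_b$, for $b\in\mathbb R$, be the probability density proportional to $\exp(bz^2/2-z^4/12)$. Let $\xi=(\xi_k)_{k\ge2}$ be i.i.d. standard normal variables, and define
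$$\Lambda_b=\int_{-1}^1\exp\Big(\sum_{k\ge2}\Big(\frac{z^{2k}}{\sqrt{2k}}\,\xi_k-\frac{z^{4k}}{4k}\Big)\Big)f_b(z)\,dz,\qquad \Delta(b)=\mathbb E(1-\Lambda_b)_+ .$$
The series converges almost surely, locally uniformly on $(-1,1)$. Since $\Lambda_b>0$ and $\mathbb E\Lambda_b=\int_{-1}^1f_b$, we have
$$0<\int_{|z|>1}f_b(z)\,dz\le\Delta(b)<1 .$$
For $b=0$ the integral is about $0.417$.

**Theorem 5.** *Let $\mu$ be the Curie–Weiss$(\beta,np)$ distribution, and let $\min(p,n)\to\infty$, with no condition on $p/n$.*

*(i) If $\beta\in(0,1)$ is fixed, then*
$$d(\mu)\sim\frac{3\beta^2}{2\sqrt{2\pi}\,(1-\beta)^2}\cdot\frac1{np}.$$

*(ii) If $\sqrt{np}\,(\beta-1)\to b\in\mathbb R$, then $d(\mu)\to\Delta(b)$. In particular, $d(\mu)\to\Delta(0)$ for $\beta=1$.*

*(iii) If $\beta>1$ is fixed, then $d(\mu)\to1$.*

Thus the cases $\beta<1$ and $\beta=1$, which have the same limiting spectral distribution, differ at the level of the whole spectrum.

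**Remark 6.** In the setting of (ii), Lemma 8 gives $\sqrt{np}\,\rho(\mu)\to\int z^2f_b(z)\,dz$. This integral tends to $0$ as $b\to-\infty$, while $\Delta(b)>0$ for every $b$. So the hypothesis of Corollary 3 cannot be replaced by $\sqrt{np}\,\rho(\mu)\le c$ for any $c>0$, whatever the aspect ratio.

This is the sense in which Theorem 2 is optimal. The hypothesis is not necessary for each individual ferromagnet: if only the entries of one row interact, then $\bar\mu=P_0$. We also do not know whether the bound can be improved to $Cnp\,\rho(\mu)^2$, which is the order found in (i).

**Remark 7.** The following picture explains the interval $(-1,1)$ in the definition of $\Lambda_b$; it is not used in the proofs. Under $P_t$, the mean of $X$ has rank one and singular value $|t|\sqrt N$. Such a perturbation creates an outlier when its singular value exceeds $(np)^{1/4}$ [4, 7], that is, when $N^{1/4}|t|>1$. The critical magnetization fluctuates on exactly the scale $N^{-1/4}$ [13]. It therefore falls on either side of the threshold with positive probability, for every shape of the matrix.

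The proof of Theorem 5 uses the classical representation of Curie–Weiss spins as a mixture of i.i.d. signs, which is also the basic tool of [16]. We recall it in the form that we need.

**Lemma 8.** *Let $\eta$ have density proportional to $\exp(-N(\eta^2/(2\beta)-\log\cosh\eta))$, and put $M=\tanh\eta$. Then the Curie–Weiss$(\beta,N)$ distribution equals $\mathbb E[P_M]$, and its pair correlation is $\mathbb EM^2$. As $N\to\infty$, the following limits hold in distribution and with all moments.*

*(i) For fixed $\beta\in(0,1)$, $\sqrt N M\to\mathcal N(0,\beta/(1-\beta))$.*

*(ii) If $\sqrt N(\beta-1)\to b$, then $N^{1/4}M$ converges to the law with density $f_b$.*

*Proof.* The representation follows from the identity $e^{\beta s^2/(2N)}\propto\int e^{\eta s-N\eta^2/(2\beta)}d\eta$ with $s=\sum_e x_e$.

Put $\psi(\eta)=\eta^2/2-\log\cosh\eta$. Then $\psi(\eta)\sim\eta^4/12$ at $0$, and $\psi(\eta)\ge c\min(\eta^2,\eta^4)$ for some $c>0$. The density of $\eta$ is proportional to $\exp(-N(1/\beta-1)\eta^2/2-N\psi(\eta))$. Substitute $\eta=zN^{-1/2}$ in case (i) and $\eta=zN^{-1/4}$ in case (ii). The exponent converges to $-(1/\beta-1)z^2/2$ and to $bz^2/2-z^4/12$, respectively. In both cases, for large $N$, the integrand is bounded by a constant times a fixed Gaussian density. Dominated convergence completes the proof. ∎

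## 3. Proof of Theorem 2

We first treat the Gaussian vector with the same couplings. We then pass from Gaussian entries to spins by Lindeberg's method, applied to a function of the averaged likelihood ratio; compare [9] for its use with free energies. Nonnegativity of $J$ lets us bound every error term by a Gaussian moment.

We begin with two exponential moment bounds for the random signs.

**Lemma 9.** *(i) Let $u,v$ be independent uniform sign vectors of any lengths, and let $H$ be a real matrix with $\|H\|<1$. Then*
$$\mathbb Ee^{u^THv}\le\det(I-H^TH)^{-1/2}.$$
*If $\|H\|_F<1$, the right-hand side is at most $(1-\|H\|_F^2)^{-1/2}$.*

*(ii) Let $0<\kappa\le1/16$. Let $Q$ be a symmetric $\mathcal E\times\mathcal E$ matrix with $0\le Q_{ef}\le\kappa^2/N$ and $\|Q\|\le\kappa/\sqrt N$. Then $\mathbb E_we^{w^TQw}\le e^{6\kappa^2}$.*

*Proof.* (i) Let $g$ be a standard Gaussian vector. Two applications of $\cosh s\le e^{s^2/2}$ give
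$$\mathbb Ee^{u^THv}\le\mathbb Ee^{u^THg}\le\mathbb Ee^{|Hg|^2/2}=\det(I-H^TH)^{-1/2}.$$
The last claim follows from $\prod_i(1-s_i)\ge1-\sum_i s_i$ for $s_i\in[0,1]$.

(ii) We may assume that $Q\neq0$ and, by symmetry, that $p\le n$. Then $p\le\sqrt N$. All mixed moments of $u$ are nonnegative. Expanding the exponential therefore shows that every $p\times p$ matrix $R$ with $|R_{ii'}|\le1/(4p)$ satisfies
$$\mathbb Ee^{u^TRu}\le\mathbb Ee^{(\sum_iu_i)^2/(4p)}\le\sqrt2.\tag{3}$$

For $j,j'\in[n]$, let $Q^{jj'}$ be the $p\times p$ block $(Q_{(i,j),(i',j')})_{i,i'}$, and put $H_{jj'}=u^TQ^{jj'}u$. Then $H$ is symmetric, $w^TQw=v^THv$, and $\|H\|\le p\|Q\|\le\kappa$. The off-diagonal part $H^\circ$ of $H$ has norm at most $2\kappa$.

The decoupling inequality [26, Theorem 6.1.1] gives $\mathbb E_ve^{v^TH^\circ v}\le\mathbb E_{v,v'}e^{4v^TH^\circ v'}$, where $v'$ is an independent copy of $v$. Since $16\|H^\circ\|^2\le1/4$, part (i) yields
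$$\mathbb E_ve^{v^THv}\le\exp\big(\operatorname{tr}H+16\|H\|_F^2\big).$$

It remains to average over $u$. We have $\operatorname{tr}H=u^T(\sum_jQ^{jj})u$, and the entries of $\sum_jQ^{jj}$ are at most $\kappa^2/p$. By (3),
$$\mathbb Ee^{\operatorname{tr}H/(4\kappa^2)}\le\sqrt2.$$

Next let $s_{jj'}$ be the sum of the entries of $Q^{jj'}$, and put $s=\sum_{j,j'}s_{jj'}=\mathbf 1^TQ\mathbf 1\le\kappa\sqrt N$. Since $|H_{jj'}|\le s_{jj'}$,
$$\|H\|_F^2\le\sum_{j,j'}\frac{s_{jj'}}s\,\big|u^T(sQ^{jj'})u\big|.$$
The entries of $sQ^{jj'}$ are at most $\kappa^3/\sqrt N\le\kappa^3/p$. Jensen's inequality, the bound $e^{|t|}\le e^t+e^{-t}$ and (3) now give
$$\mathbb Ee^{\|H\|_F^2/(4\kappa^3)}\le2\sqrt2 .$$
Finally, $4\kappa^2+64\kappa^3\le1$. So Hölder's inequality bounds $\mathbb E_we^{w^TQw}$ by $(\sqrt2)^{4\kappa^2}(2\sqrt2)^{64\kappa^3}\le e^{6\kappa^2}$. ∎

### 3.1. The Gaussian model

In this subsection and the next we assume $\|J\|<1$. Define
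$$G=(I-J)^{-1}-I=\sum_{k\ge1}J^k,\qquad r=\max_{e\ne f}G_{ef},\qquad\delta=r\sqrt N.$$
Put $F(x)=\exp(\frac12x^TJx)$, $Z_0=\mathbb E_0F$ and $Z_\gamma=\mathbb E_\gamma F$. The measure $\gamma_J=Z_\gamma^{-1}F\,d\gamma$ is $\mathcal N(0,I+G)$.

The local field $h_e=(Jx)_e$ does not depend on $x_e$. Under $\gamma_J$,
$$\operatorname{Cov}(h_e,x_f)=G_{ef},\qquad\operatorname{Var}(h_e)=(G-J)_{ee}=G_{ee}.\tag{4}$$
Moreover, $G_{ee}=\sum_{f\ne e}J_{ef}G_{fe}\le r\,(J\mathbf 1)_e$ and $|J\mathbf 1|^2\le N$. Hence
$$\sum_eG_{ee}^2\le\delta^2,\qquad\max_eG_{ee}\le\delta,\qquad\sum_eG_{ee}\le Nr.\tag{5}$$

We measure distances by
$$D(P\,\|\,P')=\int\Phi\Big(\frac{dP}{dP'}\Big)dP',\qquad\Phi(s)=\frac{(s-1)^2}{s+1}=s-3+\frac4{s+1}.$$
Since $\Phi$ is convex, $D$ is convex in $P$, and it does not increase when the same map is applied to both measures. Also $D\le\min(2,\chi^2)$, where $\chi^2(P\,\|\,P')=\int(dP/dP')^2dP'-1$.

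**Lemma 10.** *If $\delta\le1/300$, then $D(\bar\gamma_J\,\|\,\gamma)\le C\delta^2$.*

*Proof.* We may assume $\delta>0$. The matrix $G$ can have large eigenvalues, so $\chi^2(\bar\gamma_J\,\|\,\gamma)$ can be infinite. We move these eigenvalues into a random mean. Write
$$I+G=\Sigma+\tfrac14I+\tfrac34(I+A),\qquad A=\tfrac43\big(J-\tfrac12J^3\big),\qquad\Sigma=G-J+\tfrac12J^3.\tag{6}$$
For $|s|<1$ we have
$$\tfrac43\big|s-\tfrac12s^3\big|\le\tfrac43\big(\tfrac23\big)^{3/2}<\tfrac34,\qquad\frac s{1-s}-s+\frac{s^3}2=\frac{s^2(2-s)(1+s)}{2(1-s)}\ge0.$$
Thus $\|A\|\le3/4$, and $\Sigma$ is positive semidefinite. Let $a\sim\mathcal N(0,\Sigma)$. Since $\Sigma_{ee}\le\frac32G_{ee}$, (5) gives $\mathbb E\sum_ea_e^4\le7\delta^2$.

Given $a$, let $X'\sim\mathcal N(2a,I)$, $X''\sim\mathcal N(0,I+A)$ and $W$ be independent, and let $R_a$ be the law of $(WX',WX'')$. By (6), the map $(x',x'')\mapsto\frac12x'+\frac{\sqrt3}2x''$ sends $\mathbb E[R_a]$ to $\bar\gamma_J$. It also sends $\gamma\otimes\gamma$ to $\gamma$. It therefore suffices to show that
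$$D(R_a\,\|\,\gamma\otimes\gamma)\le C\Big(\delta^2+\sum_ea_e^4\Big).$$
Because $D\le2$, we may assume $\sum_ea_e^4\le1/128$.

For symmetric $B,B'$ of norm less than one, the product of the $\gamma$-densities of $\mathcal N(0,I+B)$ and $\mathcal N(0,I+B')$ has $\gamma$-integral $\det(I-BB')^{-1/2}$. For $\mathcal N(c,I)$ and $\mathcal N(c',I)$ the corresponding integral is $e^{c^Tc'}$. The product of two independent copies of $W$ has the law of $W$. Consequently,
$$
\begin{aligned}
1+\chi^2(R_a\,\|\,\gamma\otimes\gamma)&=\mathbb E_w\Big[e^{4\sum_ea_e^2w_e}\det\big(I-(AW)^2\big)^{-1/2}\Big]\\
&\le\Big(\mathbb E_we^{8\sum_ea_e^2w_e}\Big)^{1/2}\Big(\mathbb E_w\det\big(I-(AW)^2\big)^{-1}\Big)^{1/2}.
\end{aligned}\tag{7}
$$
By Lemma 9(i), the first factor is at most $(1-64\sum_ea_e^4)^{-1/4}\le1+C\sum_ea_e^4$.

For the second factor, note that $|\operatorname{tr}(AW)^{2k}|\le(9/16)^{k-2}\|AWA\|_F^2$ for $k\ge2$. Therefore
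$$-\log\det\big(I-(AW)^2\big)=\sum_{k\ge1}\frac{\operatorname{tr}(AW)^{2k}}k\le\operatorname{tr}(AW)^2+2\|AWA\|_F^2=w^TQw,$$
where $Q_{ef}=A_{ef}^2+2\big((A^2)_{ef}\big)^2$.

Put $A_+=\frac43(J+\frac12J^3)$, so that $\|A_+\|\le2$. Since $J$ has nonnegative entries, the inequalities
$$|A|\le A_+\le\tfrac43G,\qquad|A^2|\le A_+^2\le\tfrac{16}9G$$
hold entry by entry. They give $Q_{ef}\le9G_{ef}^2$, and so $\operatorname{tr}Q\le9\delta^2$ by (5).

The off-diagonal part $Q^\circ$ of $Q$ has entries in $[0,9\delta^2/N]$. It is also dominated entrywise by $r(\frac43A_++\frac{32}9A_+^2)$, so $\|Q^\circ\|\le17\delta/\sqrt N$. Lemma 9(ii) applies to $Q^\circ$ with $\kappa=17\delta$. As $w^TQw=\operatorname{tr}Q+w^TQ^\circ w$, the second factor in (7) is at most $1+C\delta^2$. ∎

### 3.2. From Gaussian entries to spins

Define
$$L(x)=Z_\gamma^{-1}\,\mathbb E_wF(Wx),\qquad x\in\mathbb R^{\mathcal E}.$$
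This is the $\gamma$-density of $\bar\gamma_J$. The restriction of $(Z_\gamma/Z_0)L$ to $\{\pm1\}^{\mathcal E}$ is the $P_0$-density of $\bar\mu$.

**Lemma 11.** *If $\|J\|<1$, then*

*(i) $0\le1-Z_0/Z_\gamma\le\delta^2$;*

*(ii) $r\le\rho(\mu)+r(3\delta+2\delta^2)$;*

*(iii) $|\mathbb E_0\Phi(L)-\mathbb E_\gamma\Phi(L)|\le C\delta^2$.*

*Proof.* We change the coordinates from uniform signs to standard normal variables one at a time. Let $\sigma$ be any of the intermediate product measures. The expectation of a monomial under $\sigma$ lies between $0$ and its expectation under $\gamma$. Hence
$$0\le\mathbb E_\sigma\Psi\le\mathbb E_\gamma\Psi\tag{8}$$
for the power series $\Psi$ with nonnegative coefficients that occur below. They may be integrated term by term because $F((|x_e|)_e)\le e^{\|J\||x|^2/2}$ and $\|J\|<1$.

Fix $e$ and write $F=F_e\,e^{x_eh_e}$. Neither $F_e$ nor $h_e$ depends on $x_e$, and both have nonnegative coefficients. As power series in $h$, coefficient by coefficient,
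$$e^{h^2/2}-\cosh h\le\tfrac18h^4e^{h^2/2},\qquad he^{h^2/2}-\sinh h\le\tfrac12h^3e^{h^2/2}.$$
Let $q$ be a monomial that does not contain $x_e$. By (8), the replacement of $x_e$ increases the expectation of $qF$ by
$$\mathbb E_\sigma\big[qF_e(e^{h_e^2/2}-\cosh h_e)\big]\le\tfrac18\mathbb E_\gamma[q\,h_e^4F].\tag{9}$$
It increases the expectation of $qx_eF$ by
$$\mathbb E_\sigma\big[qF_e(h_ee^{h_e^2/2}-\sinh h_e)\big]\le\tfrac12\mathbb E_\gamma[q\,h_e^3F].\tag{10}$$

(i) We have $Z_0\le Z_\gamma$ by (8). Summing (9) with $q=1$ and using (4) gives $Z_\gamma-Z_0\le\frac38Z_\gamma\sum_eG_{ee}^2$. Now apply (5).

(ii) Choose $f\ne f'$ with $G_{ff'}=r$, and consider the expectation of $x_fx_{f'}F$. We use (9) for $e\notin\{f,f'\}$ and (10) for $e\in\{f,f'\}$. By (4) and Wick's formula,
$$r-\frac{Z_0}{Z_\gamma}\mathbb E_\mu[X_fX_{f'}]\le\frac18\sum_{e\ne f,f'}\big(3rG_{ee}^2+12G_{ef}G_{ef'}G_{ee}\big)+\frac32r\,(G_{ff}+G_{f'f'}).$$
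By (5), the right-hand side is at most $r(\frac38\delta^2+\frac32\delta^2+3\delta)$. Since $Z_0\le Z_\gamma$, the claim follows.

(iii) Freeze all coordinates except $t=x_e$. As a function of $t$,
$$L(t)=\int e^{t\eta}\,\omega(d\eta),$$
where $\omega$ is the law of $w_eh_e(Wx)$ weighted by $Z_\gamma^{-1}F_e(Wx)$. This is a positive measure with finite support. Hölder's inequality gives
$$|L^{(j)}|\le L^{1-j/4}\big(L^{(4)}\big)^{j/4},\qquad1\le j\le4.$$
Also $|\Phi^{(k)}(s)|\le Cs^{1-k}$ for $s>0$ and $1\le k\le4$. The fourth derivative of $\Phi\circ L$ is a linear combination of terms $\Phi^{(k)}(L)L^{(j_1)}\cdots L^{(j_k)}$ with $j_1+\dots+j_k=4$. Thus
$$|(\Phi\circ L)^{(4)}|\le CL^{(4)} .$$

By the integral form of Taylor's formula, the remainder of $\Phi\circ L$ after its cubic Taylor polynomial at $0$ is at most $C$ times the corresponding remainder of $L$ in modulus. A uniform sign and a standard normal variable have the same first three moments. The two expectations of $\Phi(L(t))$ therefore differ by at most
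$$C\int\big(e^{\eta^2/2}+\cosh\eta-2-\eta^2\big)\,\omega(d\eta)\le\frac C{Z_\gamma}\,\mathbb E_w\big[(F_eh_e^4e^{h_e^2/2})(Wx)\big].$$

Now average over the frozen coordinates. Their law is invariant under $W$, so (8) bounds the result by $CZ_\gamma^{-1}\mathbb E_\gamma[h_e^4F]=3CG_{ee}^2$. Summing over $e$ and using (5) proves (iii). ∎

### 3.3. Conclusion of the proof

We first show that
$$d_{TV}(\bar\mu,P_0)\le C\delta=C\sqrt N\max_{e\ne f}G_{ef}\qquad\text{whenever }\|J\|<1.\tag{11}$$
We may assume $\delta\le1/300$. Lemmas 10 and 11(iii) give $\mathbb E_0\Phi(L)\le C\delta^2$. Since $\mathbb E_0L=Z_0/Z_\gamma\le1$, the Cauchy–Schwarz inequality yields
$$\mathbb E_0|L-1|\le\big(2\,\mathbb E_0\Phi(L)\big)^{1/2}\le C\delta .$$
Together with Lemma 11(i), this gives
$$2d_{TV}(\bar\mu,P_0)=\mathbb E_0\Big|\frac{Z_\gamma}{Z_0}L-1\Big|\le\mathbb E_0|L-1|+1-\frac{Z_0}{Z_\gamma}\le C\delta,$$
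which is (11).

Now let $\mu$ be any ferromagnet, and put $\varepsilon=\sqrt N\rho(\mu)$. We may assume $\varepsilon<1/20$. It remains to prove that $\|J\|<1$ and $\delta\le2\varepsilon$. We use a continuity argument of the kind employed in [8].

Let $\mathcal I=\{s\in[0,1]:s\|J\|<1\}$. For $s\in\mathcal I$, let $G(s)$ and $\delta(s)$ be the quantities associated with the couplings $sJ$. The function $\delta(s)$ is continuous and vanishes at $0$. By Griffiths' inequalities, the ferromagnet with couplings $sJ$ has maximal pair correlation at most $\rho(\mu)$.

If $\delta(s)\le1/10$, Lemma 11(ii) therefore gives $\delta(s)\le\varepsilon+\delta(s)/2$. So $\delta(s)$ never lies in the nonempty interval $(2\varepsilon,1/10]$. By continuity, $\delta(s)\le2\varepsilon$ on all of $\mathcal I$.

In view of (5), all entries of $G(s)$ are then bounded on $\mathcal I$. By the Perron–Frobenius theorem, $\|J\|$ is an eigenvalue of $J$, so $s\|J\|/(1-s\|J\|)$ is an eigenvalue of $G(s)$. This would be unbounded on $\mathcal I$ if $\|J\|\ge1$. Hence $\|J\|<1$ and $\delta=\delta(1)\le2\varepsilon$. Theorem 2 now follows from (2) and (11). ∎

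## 4. Proof of Theorem 5

Throughout this section, $\min(p,n)\to\infty$. We combine a second moment bound with a limit theorem for signed cycles, following the scheme of [1, 5, 21]. We use non-backtracking walks, as in [15], because the resulting statistics are exact functions of the eigenvalues and can be analysed for all aspect ratios at once.

Call $S\subset\mathcal E$ *even* if it meets every row and every column in an even number of positions. Put $x_S=\prod_{e\in S}x_e$. The $P_0$-density of $\bar P_t$ is
$$L_t(x)=\mathbb E_w\prod_e(1+tw_ex_e)=\sum_{S\text{ even}}t^{|S|}x_S.\tag{12}$$

**Lemma 12.** *If $Nt^4<1$, then*
$$\mathbb E_0L_t^2=\sum_{S\text{ even}}t^{2|S|}\le(1-Nt^4)^{-1/2}.$$
*If $N^{1/4}t\to z\in(-1,1)$, then*
$$\limsup\mathbb E_0L_t^2\le e^{-z^4/2}(1-z^4)^{-1/2}=\exp\Big(\sum_{k\ge2}\frac{z^{4k}}{2k}\Big).$$

*Proof.* By (12) and the orthonormality of the $x_S$, we have $\mathbb E_0L_t^2=\mathbb E_w\prod_e(1+t^2w_e)$. The product is at most $\exp(t^2\sum_ew_e)$. It also equals $(1-t^4)^{N/2}\exp(\operatorname{artanh}(t^2)\sum_ew_e)$. Applying Lemma 9(i) to these two expressions gives the two claims. ∎

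For $k\ge2$ and a sign matrix $x$, define
$$T_k(x)=\sum\ \prod_{l=1}^kx_{i_lj_l}\,x_{i_{l+1}j_l}.$$
Here indices are read modulo $k$, and the sum runs over $i\in[p]^k$ and $j\in[n]^k$ with $i_l\ne i_{l+1}$ and $j_l\ne j_{l+1}$ for all $l$. The summands correspond to closed non-backtracking walks in the complete bipartite graph on the rows and columns.

Let $c_k=1$ if $k$ is even and $k\ge4$, and let $c_k=0$ otherwise. Put
$$Y_k=\frac{N^{-k/2}T_k-c_k}{\sqrt{2k}},\qquad m_k(z)=\frac{z^{2k}}{\sqrt{2k}},\qquad Y=(Y_k)_{k\ge2}.$$

**Lemma 13.** *(i) Each $Y_k$ is a function of $\lambda(x)$.*

*(ii) If $N^{1/4}t\to z\in\mathbb R$, then the finite-dimensional distributions of $Y$ under $P_t$ converge, with all moments, to those of $(\xi_k+m_k(z))_{k\ge2}$.*

*Proof.* (i) Define $U_1:\mathbb R^p\to\mathbb R^{\mathcal E}$ and $U_2:\mathbb R^n\to\mathbb R^{\mathcal E}$ by $(U_1y)_{ij}=y_i$ and $(U_2y)_{ij}=x_{ij}y_j$. Then
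$$U_1^TU_1=nI,\qquad U_2^TU_2=pI,\qquad U_1^TU_2=x,$$
and
$$T_k=\operatorname{tr}\big[\big((U_2U_2^T-I)(U_1U_1^T-I)\big)^k\big].$$
Expanding the power and using the three relations expresses $T_k$ as a linear combination of $1$ and the traces $\operatorname{tr}(xx^T)^l$, $l\le k$. The coefficients depend only on $p$, $n$ and $k$.

(ii) Fix $k_1,\dots,k_q\ge2$, and put $\ell=2(k_1+\dots+k_q)$. The moment $\mathbb E_t\prod_lN^{-k_l/2}T_{k_l}$ is a sum over $q$-tuples of walks. A tuple contributes $N^{-\ell/4}t^{s_1}$, where $s_1$ is the number of edges that are used an odd number of times in total.

Group the tuples into classes up to relabelling of the rows and of the columns. The number of classes is bounded. Suppose the union of the walks has $a$ row vertices, $c$ column vertices and $s$ distinct edges. Then the class has $(1+o(1))p^an^c$ members, and it contributes
$$(1+o(1))\,(N^{1/4}t)^{s_1}\;p^{a-s/2}\;n^{c-s/2}\;N^{(2s-s_1-\ell)/4}.$$

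The walks do not backtrack, so every vertex of their union has degree at least two. Hence $a\le s/2$ and $c\le s/2$. Also $\ell\ge2s-s_1$. Since both $p$ and $n$ tend to infinity, a class can contribute to the limit only if all three inequalities are equalities.

In that case the union consists of vertex-disjoint cycles, and no edge is used more than twice. Each cycle then carries one of three configurations:

* One walk of length $2k$ goes around it once. This gives a factor $z^{2k}$.
* One walk of length $2k$ goes around it twice. This is possible exactly when $c_k=1$, and gives a factor $1$.
* Two walks of length $2k$ go around it once each. This gives a factor $2k$, counting the starting row and the direction of the second walk.

The sum over these configurations is Wick's formula for independent normal variables with means $z^{2k}+c_k$ and variances $2k$. The claim follows by the method of moments. ∎

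From now on, $\mathbb E$ applied to a function of $M$ averages over the mixing variable of Lemma 8. We write $L=\mathbb E[L_M]$ for the $P_0$-density of $\bar\mu$.

### 4.1. The case $\beta<1$

Every even set has even cardinality. The smallest nonempty ones consist of the four corners of a rectangle, and each of them appears four times in $T_2$. Thus (12) reads
$$L_t=1+\tfrac12Nt^4\,Y_2+R_t,\qquad R_t=\sum_{S\text{ even},\ |S|\ge6}t^{|S|}x_S .$$
Moreover, $\mathbb E_0Y_2^2=4N^{-2}\binom p2\binom n2\le1$.

Put $t_0=(2N)^{-1/4}$. For $|t|\le t_0$, Lemma 12 at $t_0$ gives $\mathbb E_0R_t^2\le\sqrt2\,(t/t_0)^{12}$. For $|t|>t_0$, the triangle inequality gives $\mathbb E_0|R_t|\le2+\frac14(t/t_0)^4$. In both cases $\mathbb E_0|R_t|\le3(t/t_0)^6$. By Lemma 8(i),
$$\mathbb E_0|L-1-\alpha Y_2|\le3(2N)^{3/2}\,\mathbb EM^6=O(N^{-3/2}),$$
where
$$\alpha=\tfrac12N\,\mathbb EM^4\sim\frac{3\beta^2}{2(1-\beta)^2N}.$$

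The likelihood ratio of the two laws in (1) is $\mathbb E_0[L\mid\lambda]$. Conditional expectation is an $L^1$-contraction, and it fixes $Y_2$ by Lemma 13(i). Therefore
$$d(\mu)=\tfrac12\,\mathbb E_0\big|\mathbb E_0[L\mid\lambda]-1\big|=\tfrac12\alpha\,\mathbb E_0|Y_2|+O(N^{-3/2}).$$
Lemma 13(ii) with $t=0$ gives $\mathbb E_0|Y_2|\to\sqrt{2/\pi}$. This proves part (i).

### 4.2. The critical window

Put $\zeta_N=N^{1/4}M$. By Lemma 8(ii) and Skorokhod's representation theorem, we may assume that $\zeta_N$ converges almost surely to a variable with density $f_b$. Fix $\theta\in(0,1)$.

*Step 1: approximation of the likelihood ratio.* For $2\le K\le\infty$ let
$$\ell_K(z,y)=\exp\Big(\sum_{k=2}^K\big(m_k(z)y_k-\tfrac12m_k(z)^2\big)\Big).$$
For finite $K$ put $\phi_K=\min(\ell_K,K)$ and
$$\varepsilon_K^2=\sup_{|z|\le\theta}\mathbb E\big(\ell_\infty(z,\xi)-\phi_K(z,\xi)\big)^2.$$
Then $\varepsilon_K\to0$ as $K\to\infty$. Indeed, $\sum_km_k(z)^2$ converges uniformly on $[-\theta,\theta]$, and
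$$\mathbb E(\ell_\infty-\ell_K)^2=e^{\sum_{k\ge2}m_k^2}-e^{\sum_{k=2}^Km_k^2},\qquad\mathbb E(\ell_K-\phi_K)^2\le K^{-2}\,\mathbb E\ell_K^4\le K^{-2}e^{6\sum_{k\ge2}m_k^2}.$$

Let $z_N\to z$ in $[-\theta,\theta]$, and put $t=z_NN^{-1/4}$. Since $Y$ is invariant under $W$,
$$\mathbb E_0\big(L_t-\phi_K(z_N,Y)\big)^2=\mathbb E_0L_t^2-2\,\mathbb E_t\phi_K(z_N,Y)+\mathbb E_0\phi_K(z_N,Y)^2 .$$
By Lemma 12, the upper limit of the first term is at most $\mathbb E\ell_\infty(z,\xi)^2$. By Lemma 13(ii) and the Gaussian shift formula,
$$\mathbb E_t\phi_K(z_N,Y)\to\mathbb E\phi_K(z,\xi+m(z))=\mathbb E[\ell_\infty(z,\xi)\phi_K(z,\xi)].$$
The last term tends to $\mathbb E\phi_K(z,\xi)^2$. By compactness of $[-\theta,\theta]$, we conclude that
$$\limsup\ \sup_{|z|\le\theta}\mathbb E_0\big|L_{zN^{-1/4}}-\phi_K(z,Y)\big|\le\varepsilon_K.\tag{13}$$

Now define
$$L^\theta=\mathbb E\big[L_M\mathbb 1_{|\zeta_N|\le\theta}\big],\qquad g_K(y)=\int_{-\theta}^\theta\phi_K(z,y)f_b(z)\,dz,\qquad\Lambda^\theta=\int_{-\theta}^\theta\ell_\infty(z,\xi)f_b(z)\,dz .$$
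The function $\phi_K$ is bounded and continuous, and depends on finitely many coordinates. So $\mathbb E[\phi_K(\zeta_N,y)\mathbb 1_{|\zeta_N|\le\theta}]$ converges to $g_K(y)$ boundedly and locally uniformly. Since $(Y_2,\dots,Y_K)$ is tight under $P_0$, (13) and the definition of $\varepsilon_K$ give
$$\limsup\mathbb E_0|L^\theta-g_K(Y)|\le\varepsilon_K,\qquad\mathbb E|g_K(\xi)-\Lambda^\theta|\le\varepsilon_K.\tag{14}$$
By Lemma 13(ii), we also have $\mathbb E_0(1-g_K(Y))_+\to\mathbb E(1-g_K(\xi))_+$.

*Step 2: the upper bound.* By (2) and $L\ge L^\theta$,
$$d(\mu)\le\mathbb E_0(1-L)_+\le\mathbb E_0(1-L^\theta)_+ .$$
So (14) gives $\limsup d(\mu)\le\mathbb E(1-\Lambda^\theta)_++2\varepsilon_K$. Let $K\to\infty$ and then $\theta\uparrow1$. Since $\Lambda^\theta\uparrow\Lambda_b$, we obtain $\limsup d(\mu)\le\Delta(b)$.

*Step 3: the lower bound.* Fix $k\ge2$ and consider the event
$$\mathcal A=\{g_K(Y)<1,\ Y_k\le k\}.$$
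It depends only on the eigenvalues, by Lemma 13(i). Therefore
$$
\begin{aligned}
d(\mu)&\ge P_0(\mathcal A)-\mu(\mathcal A)=\mathbb E_0\big[(1-L^\theta)\mathbb 1_{\mathcal A}\big]-\mathbb E\big[P_M(\mathcal A)\mathbb 1_{|\zeta_N|>\theta}\big]\\
&\ge\mathbb E_0(1-g_K(Y))_+-\mathbb E_0|L^\theta-g_K(Y)|-P_0(Y_k>k)-\mathbb E\big[P_M(Y_k\le k)\mathbb 1_{|\zeta_N|>\theta}\big].
\end{aligned}
$$
By (14), Lemma 13(ii) and bounded convergence,
$$\liminf d(\mu)\ge\mathbb E(1-\Lambda^\theta)_+-2\varepsilon_K-\mathbb P(\xi_k>k)-\int_{|z|>\theta}\mathbb P\big(\xi_k\le k-m_k(z)\big)f_b(z)\,dz .$$

For $|z|>1$ we have $k-m_k(z)\to-\infty$ as $k\to\infty$. Letting $k\to\infty$ and $K\to\infty$ thus gives
$$\liminf d(\mu)\ge\mathbb E(1-\Lambda^\theta)_+-\int_{\theta<|z|\le1}f_b(z)\,dz .$$
The right-hand side tends to $\Delta(b)$ as $\theta\uparrow1$. This proves part (ii).

### 4.3. The case $\beta>1$

Testing $X$ against constant vectors gives $\lambda_1\ge p\,(N^{-1}\sum_eX_e)^2$. Under $\mu$, the variable $|N^{-1}\sum_eX_e|$ converges in probability to the positive solution $m$ of $\tanh(\beta m)=m$; see [13]. Hence $\mu(\lambda_1\ge pm^2/2)\to1$.

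Under $P_0$, on the other hand,
$$\mathbb E_0\lambda_1^2\le\mathbb E_0\operatorname{tr}V_n^2=p+\frac{p(p-1)}n=o(p^2).$$
So $P_0(\lambda_1\ge pm^2/2)\to0$ by Markov's inequality. This proves part (iii) and completes the proof of Theorem 5. ∎
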